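\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm, enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}

\newcommand{\II}{{\mathbb{I}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\QQ}{{\mathbb{Q}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cG}{{\mathcal{G}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cX}{{\mathcal{X}}}
\newcommand{\bc}{{\mathbf{c}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\by}{{\mathbf{y}}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\begin{document}
\title{Scaling limits of discrete quasi-copulas with rare corners: \\
from the bridged Brownian sheet to a free field}
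\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a random $n \times n$ alternating sign matrix, with weight $x_n$
for each entry $-1$, and its associated discrete quasi-copula.
For $x_n = 0$ the fluctuations are known to approach a bridged Brownian sheet.
We prove a functional central limit theorem whenever
$n\sqrt{x_n} \to \lambda < \infty$; the limit is a continuous Gaussian
field $f_\lambda$. We then prove that, as $\lambda \to \infty$,
$\sqrt{\lambda}\,f_\lambda$ converges inside an arctic curve to a Gaussian
free field on a hemisphere, with stiffness inversely proportional to the height.
Hence the domain wall six-vertex model has these free field fluctuations
if $n\sqrt{x_n} \to \infty$ sufficiently slowly.
\end{abstract}

\section{Introduction}
\label{sect:intro}

A \textit{discrete quasi-copula} is a matrix $C$,
indexed by $i, j \in \{0, 1, \ldots, n\}$, such that
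\begin{enumerate}[(i)]
\item{$C_{i,0} = C_{0,i} = 0$ for all $i$;}
\item{$C_{i,n} = C_{n,i} = i$ for all $i$;}
\item{the \textit{row states} $\sigma_{i,j} = C_{i,j} - C_{i-1,j}$ and the
\textit{column states} $\eta_{i,j} = C_{i,j} - C_{i,j-1}$ belong to $\{0,1\}$.}
\end{enumerate}
The formula $C_{i,j} = \sum_{i' \le i;\; j' \le j} M_{i',j'}$ identifies
discrete quasi-copulas with alternating sign matrices $M$ (see \cite{AST}).
Let $\nu(M)$ be the number of entries $-1$. Discrete copulas, which correspond
to permutation matrices, are the case $\nu = 0$.

Given $x = x_n \ge 0$, let $X_n$ be a random discrete quasi-copula with
probability proportional to $x^{\nu(M)}$, where $0^0 = 1$.
This is the six-vertex model with domain wall boundary conditions and weights
$a = b = 1$, $c = \sqrt{x}$; its \textit{corners} are the nonzero entries of $M$.
Write $\II = [0,1]$ and define $\bx_n: \II^2 \to \II$ by
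$\bx_n(\frac in, \frac jn) = \frac1n X_{n,i,j}$ and bilinear interpolation.

For $x = 0$, Freire, Saldanha and Tomei \cite{FST} prove that
$\sqrt{n}\,(\bx_n - uv)$ approaches a bridged Brownian sheet.
They contrast this with the arctic circle theorem: there are no frozen regions.
The arctic circle belongs to the same family, at $x = 2$, and there
the fluctuations form a Gaussian free field (\cite{CJY}, \cite{BuG}).
Our subject is the passage from one kind of fluctuation to the other.
It takes place when each row has a bounded number of corners,
and is governed by
\[ \lambda_n = n \sqrt{x_n}. \]

\medskip

In Section \ref{sect:rows} we construct, for each $\lambda \ge 0$,
a smooth function $\bc_\lambda$ on $\II^2$.
Throughout the paper $\bar t = 1 - t$, and
\[ p = \partial_v \bc_\lambda, \quad q = \partial_u \bc_\lambda, \quad
m = \partial_u \partial_v \bc_\lambda, \quad
w = \sqrt{p \bar p\, q \bar q}, \quad \rho = \sqrt{m^2 + 4\lambda^2 w^2}. \]
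We shall see that $0 < p, q < 1$ in the open square.
Let $C^0_0(\II^2)$ be the space of continuous functions vanishing on the boundary,
and $\cH$ the subspace of those with $g_{uv} \in L^2$.
For $g \in \cH$ set $P = g_v/(p\bar p)$, $Q = g_u/(q\bar q)$ and
\begin{equation}
\label{eq:energy}
\begin{split}
\cE_\lambda(g) = \iint_{\II^2} \Big[\;
& \frac{1}{\rho} \Big( g_{uv} - \frac m2 \big( (1-2p)P + (1-2q)Q \big) \Big)^2 \\
& + \frac{\rho}{4} \big( P^2 + Q^2 - 2(1-2p)(1-2q) PQ \big) \Big].
\end{split}
\end{equation}
A centered Gaussian field $f$ has \textit{energy} $\cE$ if $\cE$ is the square of
its Cameron--Martin norm, so that
$\Var \iint Ff = \sup \{ (\iint Fg)^2 : \cE(g) \le 1 \}$.

\begin{thm}
\label{theo:window}
Let $0 \le \lambda < \infty$.
\begin{enumerate}[(a)]
\item{There is a centered Gaussian process $f_\lambda$ in $C^0_0(\II^2)$
with Cameron--Martin space $\cH$ and energy $\cE_\lambda$.}
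\item{If $\lambda_n \to \lambda$ and $\by_n = \bx_n - \bc_{\lambda_n}$, then
$\sqrt{n}\;\by_n$ converges to $f_\lambda$ in distribution,
in the uniform topology.}
\item{We have $\bc_0(u,v) = uv$, and $f_0$ is the bridged Brownian sheet.}
\end{enumerate}
\end{thm}

To describe the other end of the family, introduce
coordinates $z = (z_1,z_2) \in [-1,1]^2$ by
\[ u = \frac2\pi \int_{-1}^{z_1} \sqrt{1-t^2}\,dt, \qquad
v = \frac2\pi \int_{-1}^{z_2} \sqrt{1-t^2}\,dt. \]
Let $\cD \subset \II^2$ be the region $|z| < 1$.
In the quadrant $u, v \le \frac12$ its boundary is
$u + v = \frac12 - \frac1\pi \cos \pi(u-v)$, the curve obtained by
Colomo and Pronko \cite{CP} as the limit of their arctic curves when $x \to 0$.
We shall see that $\bc_\lambda$ tends to $\bc_\infty$,
the copula of a uniform point in the unit disk.
Let $f_\infty$ be the centered Gaussian field on $\cD$ with energy
\begin{equation}
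\label{eq:gff}
\cE_\infty(g) = 2 \iint_{|z|<1}
\frac{|\nabla_z g|^2 - (z \cdot \nabla_z g)^2}{1 - |z|^2}\; dz_1\,dz_2,
\end{equation}
defined on the completion $\cH_\infty$ of $C^\infty_c(\cD)$.
If the disk is lifted to the unit hemisphere $z_3 = \sqrt{1-|z|^2}$, then
$\cE_\infty(g) = \int \frac{2}{z_3} |\nabla g|^2$ in the round metric.
Thus $f_\infty$ is a Gaussian free field with zero boundary values
and variable stiffness $2/z_3$.

\begin{thm}
\label{theo:gff}
Let $F$ be bounded and measurable, with compact support in $\cD$.
When $\lambda \to \infty$, $\sqrt{\lambda} \iint F f_\lambda\,du\,dv$
converges in distribution to $\iint F f_\infty\,du\,dv$.
\end{thm}

\begin{cor}
\label{cor:gff}
There is a sequence $\Lambda_n \to \infty$ with the following property.
If $\lambda_n \to \infty$ and $\lambda_n \le \Lambda_n$ then,
for every $F$ as above, in distribution,
\[ x_n^{1/4} \iint F \cdot n\,(\bx_n - \bc_{\lambda_n})\,du\,dv
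\;\longrightarrow\; \iint F f_\infty\,du\,dv. \]
\end{cor}

The proof gives no explicit rate for $\Lambda_n$,
and says nothing about fixed $x > 0$.

\medskip

We are not aware of a published limit theorem for this fluctuation field
at weights other than $x = 0$ and $x = 2$.
For limit shapes at fixed weights see Bufetov and Obukhov \cite{BO} and \cite{Bu};
Gorin and Kenyon \cite{GK} study limit shapes when $c$ is sent to $0$ before
$n$ grows. A free field of variable stiffness inside the arctic curve
was predicted by Granet, Budzynski, Dubail and Jacobsen \cite{GBDJ}.
In the full plane with zero slope, convergence to the free field is proved in
\cite{DKLM} for $\sqrt3 \le c \le 2$ and in the preprint \cite{OAI} for
$0 < c \le 2$. Borodin and Gorin \cite{BG} obtain Gaussian limits with rare corners
for the stochastic six-vertex model. That model is a Markov process with free
exit data, whereas ours is fixed on all four sides.

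Section \ref{sect:rows} solves a system of mean field equations
and defines $\bc_\lambda$.
In Section \ref{sect:chain} we compare $X_n$ with a Markov chain that adds one
row at a time; the logarithm of the density turns out to be nearly quadratic.
Section \ref{sect:concentration} shows that $\by_n$ is small,
and Section \ref{sect:gauss} completes the proof of Theorem \ref{theo:window}.
The scheme is the Laplace method of Bolthausen \cite{Bo} and
Ben Arous and Brunaud \cite{BB}.
Section \ref{sect:disk} is devoted to $\bc_\lambda$ for large $\lambda$,
and Section \ref{sect:gff} to Theorem \ref{theo:gff} and its corollary.
Section \ref{sect:larger} contains a conjecture.

\section{Rows and columns}
\label{sect:rows}

Let $\alpha, \beta \ge 0$ be bounded measurable functions on $\II$
with $\int \alpha > 0$. Set
\[ Z(\alpha,\beta) = \sum_{r \ge 0} \int_{v_0 < \cdots < v_{2r}}
\alpha(v_0) \beta(v_1) \alpha(v_2) \cdots \alpha(v_{2r}). \]
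A \textit{random row} with weights $(\alpha,\beta)$ is a configuration
$v_0 < \cdots < v_{2r}$, with signs $+, -, \ldots, +$, whose density is the
integrand divided by $Z$. Its \textit{state} $\sigma(v) \in \{0,1\}$ is the sum of
the signs in $[0,v]$. Splitting the series at $v$ gives
$Z = L_0R_0 + L_1R_1$, where
\begin{align*}
L_0' &= \beta L_1, & L_1' &= \alpha L_0, & (L_0,L_1)(0) &= (1,0), \\
R_0' &= -\alpha R_1, & R_1' &= -\beta R_0, & (R_0,R_1)(1) &= (0,1).
\end{align*}
The \textit{profile} of the row is
\[ a^+ = L_0R_1/Z, \qquad a^- = L_1R_0/Z, \qquad q = L_1R_1/Z = E[\sigma]. \]
Notice that $a^+a^- = q\bar q$ and
$\delta \log Z = \int (a^+ \delta\alpha + a^- \delta\beta)$.
Replacing the weights by $(t\alpha,\beta/t)$ does not change the random row;
it multiplies $Z$ by $t$ and $a^\pm$ by $t^{\mp1}$.

\begin{lem}
\label{lem:row}
The profile is the only solution of
\[ (a^+)' = -\beta(1-2q), \quad (a^-)' = \alpha(1-2q), \quad
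q' = \alpha a^+ - \beta a^- \]
with $a^-(0) = a^-(1) = q(0) = 0$.
We have $a^- \le \int\alpha \le Z$ and $1 \le Za^+ \le \exp \int(\alpha+\beta)$.
If $\inf \alpha > 0$ and $\varphi = \frac12 \log(a^+/a^-)$, then
\begin{equation}
\label{eq:logZ}
\log Z = \int_0^1 (\alpha a^+ + \beta a^- - \varphi q').
\end{equation}
\end{lem}

\begin{proof}
The equations and bounds follow from the definitions.
Two solutions with $a^-(0) = q(0) = 0$ differ by a multiple of
$(L_0^2, -L_1^2, L_0L_1)$, and $L_1(1) = Z \ne 0$. This gives uniqueness.
The integrand in (\ref{eq:logZ}) is the derivative of
$\frac12 \bar q \log(L_0/R_0) + \frac12 q \log(L_1/R_1)$,
which goes from $-\frac12\log Z$ to $\frac12 \log Z$.
\end{proof}

We now let the columns supply the weights of the rows, and conversely.
A \textit{solution} for $\lambda$ consists of continuous functions
$a^\pm, b^\pm, p, q$ on $\II^2$ such that:
\begin{itemize}
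\item for each $u$, $(a^+,a^-,q)(u,\cdot)$ is the profile for the weights
$(b^+,\lambda^2b^-)(u,\cdot)$;
\item for each $v$, $(b^+,b^-,p)(\cdot,v)$ is the profile for the weights
$(a^+,\lambda^2a^-)(\cdot,v)$.
\end{itemize}
Thus, with $m = a^+b^+ - \lambda^2a^-b^-$,
\begin{equation}
\label{eq:system}
\begin{aligned}
a^+_v &= -\lambda^2 b^-(1-2q), & a^-_v &= b^+(1-2q), & q_v &= m, \\
b^+_u &= -\lambda^2 a^-(1-2p), & b^-_u &= a^+(1-2p), & p_u &= m.
\end{aligned}
\end{equation}
These are belief propagation equations, and a real form of the classical spin model
of Faddeev and Reshetikhin \cite{FR}; we do not use integrability. Set
\[ \varphi = \tfrac12 \log(a^+/a^-), \quad \psi = \tfrac12\log(b^+/b^-), \quad
\theta = \varphi + \psi, \quad K(\theta) = e^\theta + \lambda^2e^{-\theta}. \]
Then $a^\pm b^\pm = we^{\pm\theta}$, $m = wK'(\theta)$ and
$\rho = wK(\theta) = a^+b^+ + \lambda^2a^-b^-$.
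Denote by $Z$ and $\tilde Z$ the normalizing constants of the rows and columns.

\begin{prop}
\label{prop:exist}
For every $\lambda \ge 0$ there is a smooth solution with $Z = 1$ in all rows.
For $\lambda$ in a bounded set, the $C^k$ norms of such solutions are bounded
for each $k$, and $a^+$, $b^+$ are bounded away from zero.
\end{prop}

\begin{proof}
We begin with the estimates. By (\ref{eq:system}),
$\partial_u \log Z = \int(a^+b^+_u + \lambda^2a^-b^-_u)\,dv = 0$.
So $Z$ is constant, and so is $\tilde Z$. Assume $Z = 1$.
Integrating (\ref{eq:logZ}) over rows and columns,
\begin{equation}
\label{eq:tildeZ}
\log \tilde Z = \iint (2\rho - \theta m).
\end{equation}
The integrand equals $w((2-\theta)e^\theta + \lambda^2(2+\theta)e^{-\theta})$,
which is at most $1 + \lambda^2$.
Also $\tilde Z \ge \int a^+du \ge 1$.
Lemma \ref{lem:row} now bounds $a^-$, $b^-$, $\int a^+du$ and $\int b^+dv$,
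and then bounds $a^+$ and $b^+$ from both sides.

Suppose that the solution is of class $C^k$. By (\ref{eq:system}), so are
$a^\pm_v, q_v, b^\pm_u, p_u$. The remaining derivative of order $k+1$ of
$(a^\pm,q)$ is $\partial_u^{k+1}$. It exists and is bounded because a profile
depends smoothly on its weights. The same holds for $(b^\pm,p)$,
and induction gives the $C^k$ bounds.

For existence, take $g_1, g_2 \in C^0(\II^2)$. Compute $a^\pm$ from rows with weights
$(e^{g_1}, \lambda|g_2|)$ and then $b^\pm$ from columns with weights
$(a^+,\lambda^2a^-)$. With $t = \int b^+(0,v)\,dv$, define
\[ \Phi_\lambda(g_1,g_2) = \big(\log(b^+/t),\; \lambda t\, b^-\big). \]
On bounded sets, $a^\pm$ is uniformly Lipschitz in $v$, and so $b^\pm$ is
uniformly Lipschitz in both variables. Thus $\Phi$ is continuous and compact,
jointly in $(\lambda,g_1,g_2)$. Also $\Phi_0 = 0$.
At a fixed point, $\iint q_v = \iint p_u = 1$ reads
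\[ \iint (t^{-1}a^+b^+ - t\lambda^2a^-b^-) = \iint(a^+b^+ - \lambda^2a^-b^-), \]
which forces $t = 1$. Since $b^-(0,\cdot) = 0$, fixed points are solutions with $Z = 1$.
They are bounded a priori, so the Leray--Schauder theorem
(\cite{GT}, Theorem 11.6) provides one for each $\lambda$.
\end{proof}

Since $q_v = p_u$, there is a function $\bc_\lambda$ with $\bc_\lambda(0,0) = 0$,
$\partial_u\bc_\lambda = q$ and $\partial_v\bc_\lambda = p$.
It has the boundary values of a copula.
Proposition \ref{prop:lln} will show that it does not depend on the solution chosen.
The formulas in terms of $L$ and $R$ show that
\begin{equation}
\label{eq:edges}
p/u, \quad \bar p/\bar u, \quad b^-/(u\bar u), \quad
q/v, \quad \bar q/\bar v, \quad a^-/(v\bar v), \quad \rho
\end{equation}
are smooth and positive on the closed square.

The function $w(p,q)$ is concave on $\II^2$, with negative definite Hessian
in the interior. Therefore
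\[ S(p,q,m) = \sup_\theta \big( \theta m - w(p,q)K(\theta) \big) \]
is convex. Along a solution, (\ref{eq:system}) gives
\begin{equation}
\label{eq:gradS}
S_p = -\frac{(1-2p)\rho}{2p\bar p} = \psi_u, \qquad
S_q = -\frac{(1-2q)\rho}{2q\bar q} = \varphi_v, \qquad S_m = \theta.
\end{equation}
The Hessian of $S$ is $(\delta m - m\,\delta w/w)^2/\rho - \rho\,\delta^2w/w$.
In the direction $(g_v,g_u,g_{uv})$ this is the integrand of (\ref{eq:energy}).
By (\ref{eq:edges}) and Hardy's inequality, $\cE_\lambda$ is continuous on $\cH$,
normed by $\|g_{uv}\|_{L^2}$. Its second term shows that $\cE_\lambda(g) > 0$ for $g \ne 0$.

\section{Adding one row at a time}
\label{sect:chain}

In Sections \ref{sect:chain} to \ref{sect:gauss} we assume $\lambda_n \to \lambda$.
It suffices to argue along subsequences, so we may assume that the solutions for
$\lambda_n$ converge smoothly to a solution for $\lambda$.
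Objects attached to $X_n$ are built from the solution for $\lambda_n$.
All constants are uniform in $n$, and we omit this dependence from the notation.

Set $Y = \bar u\,b^+/\bar p$, a smooth positive function on $\II^2$. Then
\begin{equation}
\label{eq:Y}
Y\bar p = \bar u\, b^+, \qquad \frac pY = \frac{b^-}{\bar u}, \qquad
\partial_u \log Y = \frac{Ya^+}{\bar u} - \frac{\lambda^2\bar u\,a^-}{Y} - \frac1{\bar u}.
\end{equation}
At $u = 1$ we have $b^- = 0$, $a^+ = 1$ and $p_u = b^+$, so $Y(1,\cdot) = 1$.
Hence $Y - 1$ and $Y_v$ are $O(\bar u)$.

Fix $u < 1$. A Lipschitz function $d: \II \to \RR$ is \textit{admissible} if
$d(0) = d(1) = 0$ and $\eta = p(u,\cdot) + d'$ takes values in $\II$.
Since $\int\bar\eta = \int \bar p = \bar u$, its supremum norm satisfies $\|d\| \le \bar u$.
Let $N(u;d)$ and $\hat q(u;d)$ be the normalizing constant and the expected state of
the random row with weights $(Y\bar\eta, \lambda^2\eta/Y)$.
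Thus $N(u;0) = \bar u$, $\hat q(u;0) = q(u,\cdot)$ and $N(u;d) \ge \bar u \min Y$. Set
\[ V(u;d) = \log \frac{N(u;d)}{\bar u} + \int d'\,\partial_u\log Y\,dv. \]

\begin{lem}
\label{lem:taylor}
There are linear operators $A(u)$ and quadratic forms $B(u)$ on $C^0_0(\II)$,
continuous in $u < 1$, such that for admissible $d$
\begin{align*}
\hat q(u;d) &= q(u,\cdot) - d/\bar u + A(u)d + O(\|d\|^2/\bar u), \\
V(u;d) &= \tfrac12 B(u)[d] + O(\|d\|^3/\bar u).
\end{align*}
We have $\|B(u)\| = O(1/\bar u)$, and $A(u)$ is uniformly bounded
both on $C^0_0(\II)$ and on $H^1_0(\II)$.
\end{lem}

\begin{proof}
The equation for $L = (L_0,L_1)$ has the form $L' = L(H_0 + d'H_1)$, with smooth
matrices $H_0(u,v)$, $H_1(u,v)$. As in the Doss--Sussmann substitution,
$Le^{-dH_1}$ solves a linear equation whose coefficients are smooth functions of
$(u,v,d(v))$, with no $d'$. So the fundamental matrix, and with it $L$, $R$ and $N$,
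extends to a smooth function of $d \in C^0$,
with derivatives uniformly bounded on the unit ball.

At $d = 0$, the functions $\alpha = Y\bar p$, $L_1$, $R_0$, $L_0 - 1$ and $R_1 - 1$ are
$O(\bar u)$ in $C^1$. The first variations solve
\[ \delta L_0' = \beta\,\delta L_1 + \lambda^2 Y^{-1}L_1 d', \qquad
\delta L_1' = \alpha\,\delta L_0 - YL_0d'. \]
Integrate the terms with $d'$ by parts, and do the same for $R$. We obtain
\[ \delta L_0,\ \delta R_1 = O(\|d\|), \qquad
\delta L_1 + d,\ \ \delta R_0 - d = O(\bar u\|d\|). \]
Thus $\delta N = \delta L_1(1) = O(\bar u\|d\|)$ and
$\delta(L_1R_1) = -d + O(\bar u\|d\|)$.
From $(L_1R_1)' = \alpha L_0R_1 - \beta L_1R_0$ we also get
$\delta(L_1R_1)' = -d' + O(\bar u(|d'| + \|d\|))$.

Since $\|d\| \le \bar u$, we have $N/\bar u = 1 + O(\|d\|)$,
and this ratio is bounded below.
Expanding $\hat q - q = (L_1R_1 - qN)/N$ gives the first formula and the bounds on $A(u)$.
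Expanding $\log N$ gives the second, with $B(u) = \delta^2\log N$,
provided that $\delta V = 0$. By (\ref{eq:Y}),
\[ \delta V = \int d' \Big( -\frac{Ya^+}{\bar u} + \frac{\lambda^2\bar u\,a^-}{Y}
+ \partial_u\log Y \Big) = -\frac1{\bar u}\int d' = 0. \qedhere \]
\end{proof}

Write $u_i = i/n$ and $v_j = (j - \frac12)/n$.
We define a probability $\QQ$ on alternating sign matrices.
Given the first $i$ rows, a possible next row has signs $+,-,\ldots,+$,
with $+$ only where $\eta_{i,j} = 0$ and $-$ only where $\eta_{i,j} = 1$.
Choose it with probability proportional to the product of $Y(u_i,v_j)/n$
over its positive entries and $\lambda^2/(nY(u_i,v_j))$ over its negative entries.
After $n$ steps all column states equal $1$, as required.

The law of $X_n$ is proportional to $\wt(M)$, the product of $1/n$ for each
entry $1$ and $\lambda^2/n$ for each entry $-1$.
Regard $\by_n$ as a function of $M$, and set
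\[ d_i = \by_n(u_i,\cdot), \qquad W = \sum_{i<n} V(u_i;d_i). \]

\begin{lem}
\label{lem:density}
There are numbers $\gamma_n = n\iint(\rho - \theta m) + o(n)$ such that
\[ \wt(M) = \QQ(M) \exp\big(\gamma_n + W + O(\|\by_n\|_{C^0} + 1/n)\big). \]
Under $\QQ$, given the first $i$ rows, the linearly interpolated state
$\sigma_{i+1}$ of the next row has mean $\hat q(u_i;d_i) + O(1/n)$.
\end{lem}

\begin{proof}
The function $\eta = p + d_i'$ equals $\eta_{i,j}$ on the cell
$(\frac{j-1}n,\frac jn)$. In the random row defining $N(u_i;d_i)$, each cell
allows only one sign, and so contains at most one point.
Recording the cells gives a step of our chain, except that the weights
are integrals over cells instead of midpoint values.
Each weight changes by a factor $1 + O(n^{-2})$,
and the probability of $2r+1$ points is at most $C^{r+1}/r!^2$.
So the two laws are $O(n^{-2})$ apart in total variation, and the normalizing
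constant of the step is $N(u_i;d_i)(1 + O(n^{-2}))$.
Inside a cell, $\hat q'' = O(1/\bar u_i) = O(n)$. The last assertion follows.

We have therefore
\[ \log\frac{\wt(M)}{\QQ(M)} = \sum_{i<n}\log N(u_i;d_i)
- \sum_{i<n}\sum_j (\eta_{i+1,j} - \eta_{i,j})\log Y(u_i,v_j) + O(1/n). \]
Write $\eta_{i,j}$ as the sum of the cell averages of $p(u_i,\cdot)$ and $d_i'$.
The first contributes a number $-n\iint m\log Y + O(1)$, independent of $M$.
After summation by parts in $i$, the second contributes
\[ \sum_{i<n} \Big( \int d_i'\,\partial_u\log Y(u_i,v)\,dv
+ O(\|d_i\|/n + n^{-2}) \Big). \]
Here we used the midpoint rule, and $\int d'g = O(\|d\|)$ for smooth $g$.
Since $\int m\,dv = 1$, this proves the formula with
$\gamma_n = -n\iint m\log(Y/\bar u) + o(n)$.
Now $\log(Y/\bar u) = \psi + \frac12\log(p/\bar p)$ and $\int p_u\log(p/\bar p)\,du = 0$.
Finally, $\int(\rho - \varphi m)\,dv = \log Z = 0$ by (\ref{eq:logZ}).
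\end{proof}

Let $\xi_i$ be $\sigma_i$ minus its conditional mean under $\QQ$. Define
\[ \zeta_n(u_i,\cdot) = \frac1{\sqrt n}\sum_{1 \le k \le i}\frac{\bar u_i}{\bar u_k}\,\xi_k
\quad (i<n), \qquad \zeta_n(1,\cdot) = 0, \]
and interpolate linearly in $u$.
Let $\cX$ be the separable Banach space $\bar u^{1/8}C^0_0(\II^2)$,
with norm $\|g\|_* = \sup|g|/\bar u^{1/8}$. On $\cX$, set
\[ (\cK g)(u,\cdot) = \int_0^u \frac{\bar u}{\bar t}\,A(t)g(t,\cdot)\,dt, \qquad
\cB(g) = \int_0^1 B(u)[g(u,\cdot)]\,du. \]
The form $\cB$ is bounded because $\int\bar u^{-3/4} < \infty$.
The operator $\cK$ is of Volterra type, so $T = (1-\cK)^{-1}$ is bounded.
By dominated convergence, $T$ and $\cB$ for $\lambda_n$
converge in norm to those for $\lambda$.
Given a sequence $\epsilon_n \to 0$, let $\cG_n$ be the event
$\|\by_n\|_{C^0} \le \epsilon_n$.

\begin{lem}
\label{lem:linear}
We always have $\|\sqrt n\,\by_n\|_* \le C(1 + \|\zeta_n\|_*)$.
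Uniformly on $\cG_n$, $\|\zeta_n\|_* = o(\sqrt n)$ and
\[ \|\sqrt n\,\by_n - T\zeta_n\|_* = o(1 + \|\zeta_n\|_*), \qquad
W = \tfrac12\cB(T\zeta_n) + o(1 + \|\zeta_n\|_*^2). \]
\end{lem}

\begin{proof}
We have $n(d_{i+1} - d_i) = \sigma_{i+1} - q(u_i,\cdot) + O(1/n)$ and
$1 - 1/(n\bar u_i) = \bar u_{i+1}/\bar u_i$.
By Lemmas \ref{lem:taylor} and \ref{lem:density}, for $i<n$,
\[ d_i = \frac{\zeta_n(u_i,\cdot)}{\sqrt n} + \frac1n\sum_{k<i}\frac{\bar u_i}{\bar u_{k+1}}
\Big( A(u_k)d_k + O\Big(\frac{\|d_k\|^2}{\bar u_k} + \frac1n\Big) \Big). \]
Divide by $\bar u_i^{1/8}$. As $\|d_k\| \le \bar u_k \le 2\bar u_{k+1}$,
Gronwall's inequality gives the first bound.
The same identity gives $\|\zeta_n\|_* \le C(1 + \sqrt n\|\by_n\|_*)$,
and $\|\by_n\|_* \le \epsilon_n^{7/8}$ on $\cG_n$.

On $\cG_n$ we also have $\|d_k\|/\bar u_k \le \min(1,\epsilon_n/\bar u_k)$,
whose average over $k$ tends to $0$. So the quadratic errors contribute
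$o(\|\by_n\|_*)$. Likewise, the cubic errors in $W$ add up to
$O(\epsilon_n n\|\by_n\|_*^2)$.
It remains to replace sums by integrals. For $\bar u \ge \delta$, use the continuity of
$A$ and $B$, and $\|d_{i+1} - d_i\| = O(1/n)$.
The range $\bar u < \delta$ contributes operators and forms of norm $O(\delta^{1/4})$.
\end{proof}

Let $\Gamma(u)$ be the covariance of the state of the random row with weights
$(b^+,\lambda^2b^-)(u,\cdot)$. Let $\zeta$ be the centered Gaussian process with
\[ E[\zeta(u,v)\zeta(u',v')] = \int_0^{\min(u,u')}
\frac{\bar u\,\bar u'}{\bar t^{\,2}}\;\Gamma(t)(v,v')\,dt. \]

\begin{lem}
\label{lem:martingale}
Under $\QQ$ the following hold.
\begin{enumerate}[(a)]
\item{For some $\delta > 0$, $\sup_n E\exp(\delta\|\zeta_n\|_{C^{1/4}}^2) < \infty$.}
\item{The process $\zeta_n$ converges to $\zeta$ in distribution in $\cX$.}
\item{If $\ell$ is a finite linear combination of evaluations at points with $u<1$,
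and $1 \le r_n = o(\sqrt n)$, then
$\limsup r_n^{-2}\log E[e^{r_n\ell(\zeta_n)};\cG_n] \le \frac12\Var\ell(\zeta)$.}
\end{enumerate}
\end{lem}

\begin{proof}
By chaining, (a) follows if increments between grid points at distance $\Delta$
are subgaussian with variance parameter $O(\Delta)$.
In the $u$ direction, the squared coefficients of the bounded
martingale differences $\xi_k$ add up to $O(\Delta)$, and Azuma's inequality applies.

In the $v$ direction, row $k$ has a corner in a given interval of length $\Delta$
with conditional probability $O(\Delta/\bar u_k)$.
So the increment is a martingale with steps $O(n^{-1/2})$ and predictable variance at most
$\frac{C\Delta}{n}\sum_{k\le i}\bar u_i^2/\bar u_k^3 = O(\Delta)$.
It is also deterministically $O(\sqrt n\Delta)$. For the conditional means this follows
from $\sum_{k \le i}\bar u_i/\bar u_k^2 = O(n)$. For the states it follows by Abel summation,
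since the partial sums of $\sigma_k(v) - \sigma_k(v')$ are at most $n\Delta$ in absolute value.
Freedman's inequality \cite{Fr} bounds the tail at $r$ by
$2\exp(-r^2/(C\Delta + Cr/\sqrt n))$, and only $r = O(\sqrt n\Delta)$ matters. This proves (a).

The variable $\ell(\zeta_n)$ is also a martingale with steps $O(n^{-1/2})$.
The covariance of the state of a row is expressed by its fundamental matrix, and so
depends continuously on $d \in C^0$, by the proof of Lemma \ref{lem:taylor}.
Hence the predictable variance tends to $\Var\ell(\zeta)$, uniformly on $\cG_n$.
The exponential supermartingale gives (c).
By (a) and Lemma \ref{lem:linear}, $\QQ(\cG_n) \to 1$ if $\epsilon_n\sqrt n \to \infty$.
So the martingale central limit theorem gives $\ell(\zeta_n) \to \ell(\zeta)$.
Bounded subsets of $C^{1/4} \cap C^0_0$ are relatively compact in $\cX$, and (b) follows.
\end{proof}

\section{A concentration result}
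\label{sect:concentration}

The preceding expansions are local. We need a global bound to know that $X_n$ stays
in $\cG_n$. The idea, as in Lieb's classical limit of spin systems \cite{Li},
is that a block of lines behaves like one classical spin.

\begin{lem}
\label{lem:upper}
Let $\hat\varphi$, $\hat\psi$ and $F$ be smooth on $\II^2$, and
$\hat\theta = \hat\varphi + \hat\psi$. Then
\begin{multline*}
\limsup_{n\to\infty}\frac1n\log\sum_M\wt(M)\exp\Big(n\iint F\,\partial_v\bx_n\Big) \\
\le \iint\Big(\max_{p',q' \in \II}\big[w(p',q')K(\hat\theta) + \hat\psi_u(p'-p)
+ \hat\varphi_v(q'-q) + Fp'\big] - \hat\theta m\Big).
\end{multline*}
\end{lem}

\begin{proof}
Evaluate the functions at $(\frac in,\frac jn)$. For every $M$,
\[ \sum_{i,j}\Big(\hat\theta M_{i,j} + \frac{\hat\psi_u\eta_{i,j} + \hat\varphi_v\sigma_{i,j}}n\Big)
= n\iint(\hat\theta m + \hat\psi_up + \hat\varphi_vq) + O(1). \]
Indeed, summing or integrating by parts, both sides equal
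$n\int\hat\psi(1,v)\,dv + n\int\hat\varphi(u,1)\,du + O(1)$.
Multiply each term of the sum over $M$ by the exponential of the left side.
It then suffices to bound the new sum by $\exp(n\iint H + o(n))$, where
\[ H = \max_{p',q'}\big[w(p',q')K(\hat\theta) + kp' + lq'\big], \qquad
k = \hat\psi_u + F, \quad l = \hat\varphi_v. \]

Attach to each row and each column a copy of $\RR^2$, with basis indexed by its state.
Let $J_{i,j}$ raise the states of row $i$ and column $j$ from $0$ to $1$.
Up to a factor $e^{O(1)}$, the new sum is the matrix element, from all zeros to all ones,
of the product in lexicographic order of operators
\[ 1 + \frac1n\Big(e^{\hat\theta}J_{i,j} + \lambda^2e^{-\hat\theta}J_{i,j}^*
+ k\,\eta_j + l\,\sigma_i\Big) + O(n^{-2}). \]
Here $\eta_j$ and $\sigma_i$ multiply by the states.
Factors in different rows and columns commute.
So, for fixed $r$, we may group them into $r\times r$ blocks,
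leaving $O(rn)$ factors of norm $1 + O(1/n)$.

A block equals $1 + G/n + O_r(n^{-2})$, where $G$ is the sum of its $r^2$ terms with
the coefficients frozen. Its norm is $1 + \mu/n + O_r(n^{-2})$, where $\mu$ is the largest
eigenvalue of $\frac12(G + G^*)$.
Split the space according to the numbers $s$ and $t$ of columns and rows of the block in state $1$.
The diagonal part of $G$ is $r(ks + lt)$.
The operator $\sum J_{i,j}$ maps $(s,t)$ to $(s+1,t+1)$. Being the matrix of a biregular graph,
it has norm $\sqrt{(s+1)(r-s)(t+1)(r-t)}$.
Hence $\mu \le r^2(H + o(1))$ as $r \to \infty$.
Multiply the norms, let $n\to\infty$ and then $r\to\infty$.
\end{proof}

\begin{prop}
\label{prop:lln}
Under the law of $X_n$, $\|\by_n\|_{C^0} \to 0$ in probability.
\end{prop}

\begin{proof}
Lemmas \ref{lem:density}, \ref{lem:linear} and \ref{lem:martingale} give
\[ \liminf\frac1n\log\sum_M\wt(M) \ge \iint(\rho - \theta m). \]
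Apply Lemma \ref{lem:upper} to $\tau F$ and to the functions
\[ \hat\psi = \psi + \frac12\log\frac{u\bar u}{u\bar u + \delta}, \qquad
\hat\varphi = \varphi + \frac12\log\frac{v\bar v}{v\bar v + \delta}, \]
which are smooth by (\ref{eq:edges}).
Uniformly in $\delta \le 1$ we have $e^{|\hat\theta|} \le C(u\bar uv\bar v)^{-1/2}$.
Also $\hat\psi_u(p'-p) \le C$: the singular part of $\hat\psi_u$ is negative and $O(1/u)$
near $u = 0$, where $p = O(u)$, and symmetrically near $u = 1$.
The same holds for $\hat\varphi_v(q'-q)$.
By dominated convergence, the lemma holds for $\psi$ and $\varphi$ themselves.

For $\tau = 0$, by (\ref{eq:gradS}) and concavity, the maximum is attained only at
$(p',q') = (p,q)$, and equals $\rho$. So the upper bound is
$\iint(\rho - \theta m) + \tau\iint Fp + o(\tau)$.
Markov's inequality, with small $\tau$ of both signs, shows that
$\iint F\partial_v\bx_n \to \iint Fp$ in probability.
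The functions $\bx_n$ are uniformly Lipschitz and have fixed boundary values,
so they converge uniformly to $\bc_\lambda$, in probability.
\end{proof}

\section{Gaussian fluctuations}
\label{sect:gauss}

We first find the energy of $T\zeta$. For the row with covariance $\Gamma(u)$,
the variance of $\int\chi\,d\sigma$ is comparable to $\int(\chi - \int\chi)^2$,
uniformly in $u$. The lower bound comes from the event that there is a single point.
The upper bound holds because $\int d\sigma = 1$ and the one and two point densities are bounded.
So the Cameron--Martin norm of $\Gamma(u)$,
\[ |k|_u^2 = \sup_\chi\Big(2\int\chi k' - \Var\int\chi\,d\sigma\Big), \]
is uniformly equivalent to the norm of $H^1_0(\II)$.
The energy of $\zeta$ is $\int|g_u + g/\bar u|_u^2\,du$, and by Hardy's inequalities
its Cameron--Martin space is $\cH$. As $A(u)$ is uniformly bounded on $H^1_0$,
$T$ is an isomorphism of $\cH$. So $T\zeta$ has Cameron--Martin space $\cH$ and energy
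\[ \cE^{\QQ}(g) = \int_0^1\big|g_u + g/\bar u - A(u)g\big|_u^2\,du. \]

\begin{lem}
\label{lem:hessian}
On $\cH$ we have $\cE^\QQ - \cB = \cE_\lambda$.
There is $\delta \in (0,\frac13)$ such that $\cB \le (1-3\delta)\cE^\QQ$.
\end{lem}

\begin{proof}
The three forms are continuous, so take $g$ smooth with compact support in the open square.
Fix $u$. For small $\tau$ let $p^\tau = p + \tau g_v$, $q^\tau = q + \tau g_u$,
$m^\tau = m + \tau g_{uv}$ and
\[ I(\tau,\chi) = \int\chi\,m^\tau\,dv
- \log Z\big(e^\chi Y\bar p^\tau,\ \lambda^2e^{-\chi}p^\tau/Y\big). \]
This is concave in the function $\chi$, and is maximal when the expected state of the row is $q^\tau$.

We can find the maximizer explicitly. Evaluate the derivatives of $S$ at $(p^\tau,q^\tau,m^\tau)$.
Let $\theta^\tau = S_m$, and let $\varphi^\tau$ be the primitive of $S_q$
which agrees with $\varphi$ near $v = 0$. Set
\[ \chi^\tau = \theta^\tau - \varphi^\tau + \tfrac12\log(p^\tau/\bar p^\tau) - \log(Y/\bar u). \]
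This function is smooth, is constant near each endpoint, and vanishes for $\tau = 0$.
After scaling by $1/\bar u$, the weights become
$\sqrt{p^\tau\bar p^\tau}\,(e^{\theta^\tau - \varphi^\tau},\ \lambda^2e^{\varphi^\tau - \theta^\tau})$.
The functions $\sqrt{q^\tau\bar q^\tau}\,e^{\pm\varphi^\tau}$ and $q^\tau$
satisfy the equations and boundary conditions of Lemma \ref{lem:row}, so they are the profile.
Thus $\chi^\tau$ is a maximizer, and (\ref{eq:logZ}) gives
\[ I(\tau,\chi^\tau) = \int\Big(S(p^\tau,q^\tau,m^\tau)
+ m^\tau\big(\tfrac12\log(p^\tau/\bar p^\tau) - \log Y\big)\Big)dv. \]

Differentiate twice at $\tau = 0$. On the left we get the maximum, over directions $\chi$,
of the Hessian of $I$ at $(0,0)$ in the direction $(1,\chi)$.
By Lemma \ref{lem:taylor}, this Hessian is
\[ -B(u)[g] + 2\int\chi\,\big(g_u + g/\bar u - A(u)g\big)_v\,dv - \Var\int\chi\,d\sigma, \]
and its maximum is $|g_u + g/\bar u - A(u)g|_u^2 - B(u)[g]$.
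On the right, since $m = p_u$, we get the integral in $v$ of the Hessian of $S$ plus
$\partial_u(g_v^2/(2p\bar p))$. Integration in $u$ proves the identity.

The ball $\cE^\QQ \le 1$ is compact in $\cX$, so $\cB$ attains its maximum there.
This maximum is less than $1$ because $\cE_\lambda$ is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:window}]
By Proposition \ref{prop:lln}, we may take $\epsilon_n \to 0$ so slowly that $\cG_n$
has probability tending to $1$ under both laws.
By Lemma \ref{lem:density}, the law of $X_n$ conditioned on $\cG_n$ has density
proportional to $e^{W + o(1)}1_{\cG_n}$ with respect to $\QQ$.
By Lemmas \ref{lem:linear} and \ref{lem:martingale},
$(\sqrt n\,\by_n, W)$ converges under $\QQ$ to $(T\zeta, \frac12\cB(T\zeta))$.

We claim that, for all sufficiently large $n$ and $r$,
\[ \QQ[W \ge r^2,\ \cG_n] \le e^{-(1+2\delta)r^2}. \]
Suppose that this fails along a sequence with $n, r_n \to \infty$.
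The events are not empty, so $r_n = o(\sqrt n)$ by Lemma \ref{lem:linear}.
Consider the laws of $\zeta_n/r_n$ restricted to $\cG_n$, at speed $r_n^2$.
By Lemma \ref{lem:martingale}(a) they are exponentially tight in $\cX$.
By (c) and the covering argument of \cite{DZ}, Theorem 4.5.3, they satisfy the
large deviation upper bound with rate $\sup_\ell(\ell(g) - \frac12\Var\ell(\zeta))$,
which is half the energy of $\zeta$.
So $T\zeta_n/r_n$ satisfies the upper bound with rate $\frac12\cE^\QQ$.
For any $\epsilon > 0$ and large $n$, our event places $T\zeta_n/r_n$ in the closed set
\[ \{g : \tfrac12\cB(g) + \epsilon(1 + \|g\|_*^2) \ge 1\}. \]
By Lemma \ref{lem:hessian}, the rate on this set is at least
$(1-\epsilon)/(1 - 3\delta + C\epsilon)$. This exceeds $1 + 2\delta$ for small $\epsilon$,
a contradiction.

Thus $e^W1_{\cG_n}$ is uniformly integrable. Under the law of $X_n$, therefore,
$\sqrt n\,\by_n$ converges to a process $f_\lambda$ whose density with respect to $T\zeta$
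is proportional to $e^{\cB/2}$.
Given $\ell \in \cX^*$, let $g \in \cH$ represent $\ell$ in the inner product
$\cE_\lambda = \cE^\QQ - \cB$. The Cameron--Martin formula for the shift by $g$ gives
$E\,e^{\ell(f_\lambda)} = e^{\cE_\lambda(g)/2}$. This proves (a) and (b).

For $\lambda = 0$ we have $a^+ = b^+ = Y = 1$, $A(u) = 0$, $B(u) = 0$ and $|k|_u = \|k'\|_{L^2}$.
So $\bc_0 = uv$ and $\cE_0(g) = \iint(g_{uv} + g_v/\bar u)^2 = \iint g_{uv}^2$,
which is the energy of the bridged Brownian sheet.
\end{proof}

The centering begins to move before the fluctuations change.

\begin{cor}
Assume $n^2x_n \to 0$. Then $\sqrt n\,(\bx_n - uv)$ converges to the bridged Brownian sheet
if and only if $n^{5/2}x_n \to 0$.
\end{cor}

\begin{proof}
For small $\lambda$, the series for $L$ and $R$ give $a^+, b^+ = 1 + O(\lambda^2)$.
So $(p,q,a^-,b^-) = (u,v,v\bar v,u\bar u) + O(\lambda^2)$.
By (\ref{eq:system}), $m + 3\lambda^2u\bar uv\bar v$ is a function of $u$ plus a function of $v$,
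up to $O(\lambda^4)$. Both marginals of $m$ equal $1$, whence
\[ m = 1 - 3\lambda^2\big(u\bar u - \tfrac16\big)\big(v\bar v - \tfrac16\big) + O(\lambda^4). \]
So $\|\bc_\lambda - \bc_0\|_{C^0}$ has exact order $\lambda^2$, and Theorem \ref{theo:window} applies.
\end{proof}

\section{The copula of the disk}
\label{sect:disk}

From now on $\lambda$ is large. Set $\vartheta = \theta - \log\lambda$, so that
$m = 2\lambda w\sinh\vartheta$ and $\rho = 2\lambda w\cosh\vartheta$.
Let $S_1$ be the function $S$ for $\lambda = 1$. Its convex conjugate is
\[ S_1^*(k,l,\vartheta) = \max_{p',q' \in \II}\big(kp' + lq' + 2w(p',q')\cosh\vartheta\big). \]
By (\ref{eq:gradS}), the vectors
\[ U = (p,\ q,\ m/\lambda), \qquad U^* = (\psi_u/\lambda,\ \varphi_v/\lambda,\ \vartheta) \]
satisfy $U^* = \nabla S_1(U)$.

We mark the derivatives of $\bc_\infty$ with the index $\infty$. In $\cD$,
\begin{gather*}
2p_\infty - 1 = \frac{z_1}{\sqrt{1-z_2^2}}, \qquad 2q_\infty - 1 = \frac{z_2}{\sqrt{1-z_1^2}}, \\
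m_\infty\,du\,dv = \frac{dz_1dz_2}{\pi}, \qquad
w_\infty\,du\,dv = \frac{(1-|z|^2)\,dz_1dz_2}{\pi^2}.
\end{gather*}
Outside $\cD$, $2p_\infty - 1$ and $2q_\infty - 1$ are the signs of $z_1$ and $z_2$,
and $m_\infty = w_\infty = 0$. Set $\kappa_i = z_i/\sqrt{1-z_i^2}$ and
\[ U_\infty = (p_\infty,q_\infty,0), \qquad U_\infty^* = (\kappa_1,\kappa_2,0). \]
Off the curve $|z| = 1$, the point $(p_\infty,q_\infty)$ is the only maximizer of
$\kappa_1p' + \kappa_2q' + 2w(p',q')$. In $\cD$ it is a critical point.
Outside, $|\kappa_1\kappa_2| > 1$; for $z_1,z_2 < 0$, say, we use $w \le \sqrt{p'q'}$.
So $U_\infty^*$ is a subgradient of $S_1$ at $U_\infty$.
Notice that $\kappa_1$ depends only on $u$, and $\int(p - p_\infty)\,dv = 0$;
similarly for $\kappa_2$. In particular,
\begin{equation}
\label{eq:w}
\iint w \le \iint w_\infty = \frac1{2\pi}.
\end{equation}

We measure the distance between the two shapes by
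\[ e = (U^* - U_\infty^*)\cdot(U - U_\infty) = e_1 + e_2, \]
where
\begin{align*}
e_1 &= S_1(U) + S_1^*(U_\infty^*) - U_\infty^*\cdot U \ge 0, \\
e_2 &= S_1(U_\infty) + S_1^*(U^*) - U^*\cdot U_\infty \ge 0.
\end{align*}
Taking $(p',q') = (p_\infty,q_\infty)$ or $(1,q_\infty)$ in the definition of $S_1^*$ gives
\begin{equation}
\label{eq:e}
e \ge 2w_\infty(\cosh\vartheta - 1), \qquad e \ge \bar p_\infty\psi_u/\lambda - 2w_\infty.
\end{equation}

\begin{lem}
\label{lem:gap}
We have $\iint e = O(\lambda^{-2}\log\lambda)$, and $\bc_\lambda \to \bc_\infty$ uniformly.
\end{lem}

\begin{proof}
Since $\vartheta = \varphi + \psi - \log\lambda$, integration by parts gives
\begin{equation}
\label{eq:null}
\iint(U^* - U_\infty^*)\cdot(g_v,\ g_u,\ g_{uv}/\lambda) = 0
\end{equation}
for smooth $g$ with compact support in the open square.
This also holds for $g = \bc_\lambda - \bc_\infty$.
Indeed, for fixed $\lambda$, $\psi$ has logarithmic singularities and $\psi_u = O(1/(u\bar u))$,
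while $\int|g_v|\,dv \le 2\min(u,\bar u)$ and $\int|g_{uv}|\,dv$ is bounded.
So the integrals converge and the boundary terms vanish; the same goes for $\varphi$.
Therefore $\iint e = \iint\vartheta m_\infty/\lambda$. In $\cD$, by (\ref{eq:e}),
\[ \frac{\vartheta m_\infty}\lambda \le w_\infty(\cosh\vartheta - 1)
+ \frac{m_\infty}\lambda\arsinh\frac{m_\infty}{\lambda w_\infty}
\le \frac e2 + \frac{m_\infty}\lambda\arsinh\frac{\pi}{\lambda(1-|z|^2)}. \]
Hence $\iint e \le \frac2\lambda\int_0^1\arsinh\frac\pi{\lambda t}\,dt$, as required.
Since $e_1 \to 0$ in $L^1$ and the maximizer above is unique,
$(p,q) \to (p_\infty,q_\infty)$ in measure.
\end{proof}

The coefficients of $\cE_\lambda$ are unbounded functions of $U$,
so convergence in measure is not enough for us.

\begin{lem}
\label{lem:uniform}
When $\lambda\to\infty$, $(p,q,\vartheta) \to (p_\infty,q_\infty,0)$
uniformly on compact subsets of $\cD$.
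\end{lem}

\begin{proof}
We first descend to squares of side comparable to $1/\lambda$,
by Widman's hole filling argument \cite{Wi}.
Let $D = |U - U_\infty| + |U^* - U^*_\infty|$. On a compact subset of $\cD$,
$S_1$ is smooth near $U_\infty$, with positive definite Hessian.
Convexity then gives $\min(D,D^2) \le Ce$.

Let $\Omega_r$ be a square of side $r \ge 1/\lambda$ with fixed center, and
$\Omega' = \Omega_{2r}\setminus\Omega_r$. Let $\chi$ be a standard cutoff,
equal to $1$ on $\Omega_r$ and supported in $\Omega_{2r}$.
Let $g$ be $\bc_\lambda - \bc_\infty$ minus its average on $\Omega'$.
Apply (\ref{eq:null}) to $\chi g$:
\[ \iint\chi e \le \frac C\lambda\iint\chi D + C\iint_{\Omega'}DG,
\qquad G = |g|/r + |\nabla g|. \]
For large $\lambda$, $CD/\lambda \le e/2 + O(\lambda^{-2})$.
Since $G$ is bounded, $DG \le C(e + G^2)$ and $|\nabla g|^2 \le Ce$.
By Poincar\'e's inequality on $\Omega'$,
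\[ \iint_{\Omega_r}e \le C\iint_{\Omega'}e + Cr^2\lambda^{-2}. \]
Add $C\iint_{\Omega_r}e$ to both sides and iterate. With Lemma \ref{lem:gap}, we obtain
$\iint_{\Omega_r}e \le Cr^\epsilon\lambda^{-2}\log\lambda$ for some $\epsilon > 0$.
So, for each fixed $R \ge 1$, the average of $D$ on $\Omega_{R/\lambda}$ tends to $0$,
locally uniformly in the center.

Now take $\lambda\to\infty$ and centers converging to a point of $\cD$, at which
$U_\infty = (p_0,q_0,0)$ and $U_\infty^* = (k,l,0)$. We may pass to subsequences.
Move the center to the origin, dilate by $\lambda$, and multiply $a^\pm$, $b^\pm$ by
$\lambda^{\mp1/2}$. The new functions solve (\ref{eq:system}) with $\lambda = 1$.
In $L^1_{\rm loc}(\RR^2)$,
\[ p \to p_0, \quad q \to q_0, \quad m \to 0, \quad
\psi_u \to k, \quad \varphi_v \to l, \quad \varphi + \psi \to 0. \]
On any square, $\psi - ku + lv$ is close in $L^1$ both to a function of $v$ and to a
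function of $u$, hence to a constant. The equations are invariant under
$(a^\pm,b^\pm) \mapsto (t^{\mp1}a^\pm,t^{\pm1}b^\pm)$,
so we may assume that $\psi \to ku - lv$ and $\varphi \to lv - ku$. Set
\[ a_0^\pm = \sqrt{q_0\bar q_0}\,e^{\mp(ku-lv)}, \qquad
b_0^\pm = \sqrt{p_0\bar p_0}\,e^{\pm(ku-lv)}. \]
For almost every $v$, $p$ and $\psi$ converge in $W^{1,1}_{\rm loc}(du)$,
so $b^\pm \to b_0^\pm$ locally uniformly in $u$.
Since $2a^\pm b^\pm = \sqrt{m^2+4w^2} \pm m$, it follows that
$a^\pm \to a_0^\pm$ in $L^1_{\rm loc}(du)$ for almost every $v$.
Symmetrically, $b^\pm(u_1,\cdot)$ converges in $L^1_{\rm loc}(dv)$ for some $u_1$.

We need this for the column $v = 0$. Work in a square of side $R$ meeting the row $u_1$, and
write $a = a^+ + a^-$, $b = b^+ + b^-$. By (\ref{eq:system}),
\[ \int(|a^+_v| + |a^-_v|)\,du \le \int b\,du \le R\Big(b(u_1,v) + \int a\,du\Big). \]
Gronwall's inequality bounds $\int a\,du$. The same estimate then shows that the maps
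$v \mapsto a^\pm(\cdot,v) \in L^1$ are equicontinuous.
Hence $a^\pm(\cdot,0) \to a_0^\pm(\cdot,0)$ in $L^1_{\rm loc}$.

On this column, $y = p/b^+$ is a positive solution of the Riccati equation
$y_u = a^+ - a^-y^2$. The functions $\arctan y$ are equicontinuous.
Any limit gives a solution of the limit equation, with values in $[0,\infty]$, on all of $\RR$.
For $\tilde y = e^{ku}y$ the limit equation is
\[ \tilde y_u = k\tilde y + \sqrt{q_0\bar q_0}\,(1 - \tilde y^2). \]
Every solution other than the positive equilibrium $\sqrt{p_0/\bar p_0}$
leaves $[0,\infty]$ in finite backward time. So $p/b^+ \to p_0/b_0^+$ at the origin.
The function $\bar p/b^+$ solves the same Riccati equation with time reversed,
and likewise converges to $\bar p_0/b_0^+$.
Thus $p \to p_0$ and $\psi \to 0$ at the origin.
By symmetry, $q \to q_0$ and $\varphi \to 0$ there, completing the proof.
\end{proof}

\section{The free field}
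\label{sect:gff}

It remains to identify the boundary condition. We shall not need the behavior of
$\bc_\lambda$ along the arctic curve: finiteness of $\cE_\infty$ already forces
constant boundary values. The constant is determined where the curve touches a side of the square.
For small $\tau > 0$, let $\{u_\tau\}\times I_\tau \subset \cD$ be the segment
$z_1 = -\sqrt{1-4\tau^2}$, $|z_2| \le \tau$.
The length $|I_\tau|$ is comparable to $\tau$, and $u_\tau = O(\tau^3)$.

\begin{lem}
\label{lem:cusp}
There is a constant $C$ such that, for each small $\tau$, all sufficiently large $\lambda$
and all $g \in \cH$,
\[ \Big(\frac1{|I_\tau|}\int_{I_\tau}g(u_\tau,v)\,dv\Big)^2 \le C\tau\,\frac{\cE_\lambda(g)}\lambda. \]
\end{lem}

\begin{proof}
The second term in (\ref{eq:energy}) is at least $\rho g_u^2/(q\bar q)$.
Let $\Omega = [0,u_\tau]\times I_\tau$. By the Cauchy--Schwarz inequality, it suffices to prove that
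\begin{equation}
\label{eq:resistance}
\limsup_{\lambda\to\infty}\iint_\Omega\frac{\lambda q\bar q}\rho \le C\tau^3.
\end{equation}
Let $s = \lambda^{-1}\log b^+$, so that $s_u = -\lambda(1-2p)a^-/b^+$.
Where $|1-2p| \ge \frac12$, use $\rho \ge a^+b^+$; elsewhere, use $\rho \ge 2\lambda w$.
We obtain $\lambda q\bar q/\rho \le C + 2|s_u|$.
If $s_u > 0$ then $p > \frac12$ and $b^-_u < 0$, so $s_u \le 2\psi_u/\lambda$.
As $p_\infty \le \frac12$ in $\Omega$, (\ref{eq:e}) gives $s_u \le 4e + 2$ there.
By Lemma \ref{lem:gap},
\[ \iint_\Omega\frac{\lambda q\bar q}\rho \le C\tau^4 + o(1)
+ 2\int_{I_\tau}\big(s(0,v) - s(u_\tau,v)\big)\,dv. \]
Since $\int b^+(0,v)\,dv = Z = 1$, we have $\int_{I_\tau}s(0,v)\,dv \le 1/\lambda$.

We now bound $s$ from below. By Lemma \ref{lem:uniform} and (\ref{eq:gradS}),
$\psi_u/\lambda \to \kappa_1$, $\varphi_v/\lambda \to \kappa_2$ and
$(\varphi+\psi)/\lambda \to 0$, locally uniformly in $\cD$.
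Also $\kappa_1\,du = \frac2\pi z_1\,dz_1$.
So there are constants $s_\lambda$ such that, locally uniformly in $\cD$,
\[ s = s_\lambda + \frac{z_1^2 - z_2^2}\pi + o(1), \qquad \frac{\log a^+}\lambda = -s + o(1). \]
Apply $\tilde Z \ge \int a^+du$ near the point $z = (0,-1)$:
\[ \lambda^{-1}\log\tilde Z \ge -s_\lambda + 1/\pi - o(1). \]
On the other hand, $2\cosh\vartheta - \vartheta\sinh\vartheta \le 2$.
By (\ref{eq:tildeZ}) and (\ref{eq:w}),
\[ \log\tilde Z = \iint(2\rho - \vartheta m) - \log\lambda \le 4\lambda\iint w \le 2\lambda/\pi. \]
Hence $s_\lambda \ge -1/\pi - o(1)$, and $s \ge -5\tau^2/\pi - o(1)$ on the segment.
This proves (\ref{eq:resistance}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:gff}]
The variables are centered Gaussians, so we must show that
\[ \sup\Big\{\iint Fg : \cE_\lambda(g) \le \lambda\Big\} \longrightarrow
\sup\Big\{\iint Fg : g \in \cH_\infty,\ \cE_\infty(g) \le 1\Big\}. \]
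By Lemma \ref{lem:uniform}, $m/\lambda \to 0$ and $\rho/\lambda \to 2w_\infty$
locally uniformly in $\cD$. So the coefficients of the first term of $\cE_\lambda/\lambda$ tend to $0$.
Those of the second term converge to the coefficients of
\[ 2\,\frac{(1-z_1^2)g_{z_1}^2 + (1-z_2^2)g_{z_2}^2 - 2z_1z_2\,g_{z_1}g_{z_2}}{1-|z|^2}\;dz_1\,dz_2, \]
as one sees by substituting $p_\infty$, $q_\infty$ and $w_\infty$. This is (\ref{eq:gff}).
Thus $\cE_\lambda(g)/\lambda \to \cE_\infty(g)$ for $g \in C_c^\infty(\cD)$,
which gives the required bound for the lower limit.

For the upper limit, take $g_\lambda$ with $\cE_\lambda(g_\lambda) \le \lambda$.
The gradients are bounded in $L^2_{\rm loc}(\cD)$, and Lemma \ref{lem:cusp} bounds
the averages on a segment. So a subsequence converges weakly in $H^1_{\rm loc}(\cD)$ to some $g$,
and $\iint Fg_\lambda \to \iint Fg$.
By lower semicontinuity, the integral (\ref{eq:gff}) is at most $1$.
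The average of $g$ on $\{u_\tau\}\times I_\tau$ is $O(\sqrt\tau)$.
We are left with proving that $g \in \cH_\infty$.

In polar coordinates $z = re^{i\omega}$,
\[ \cE_\infty(g) = 2\iint\Big(g_r^2 + \frac{g_\omega^2}{r^2(1-r^2)}\Big)\,r\,dr\,d\omega. \]
So $g$ belongs to $H^1$ of the disk. As $1/(1-r^2)$ is not integrable,
$\int g_\omega^2\,d\omega \to 0$ along a sequence $r \to 1$.
The trace of $g$ is therefore a constant $g_0$.
In the coordinates $z$, our segment has length $2\tau$ and lies within $O(\tau^2)$ of the circle
in the direction $z_1$. Integrating in this direction, the mean square of $g - g_0$
on the segment is $O(\tau)$. Hence $g_0 = 0$.

Finally, multiply $g$ by radial cutoffs. The products converge to $g$ in energy:
use Hardy's inequality for the radial term and dominated convergence for the angular term.
After mollification they belong to $C_c^\infty(\cD)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gff}]
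Let $\delta_n(\Lambda)$ be the supremum, over $\lambda \le \Lambda$, of the Prokhorov distance
between the laws of $f_\lambda$ and of $\sqrt n\,\by_n$ with $x_n = \lambda^2/n^2$.
Theorem \ref{theo:window} holds along every convergent sequence $\lambda_n$.
So the law of $f_\lambda$ is continuous in $\lambda$, and $\delta_n(\Lambda) \to 0$ for each $\Lambda$.
Choose $\Lambda_n \to \infty$ so slowly that $\sqrt{\Lambda_n}\,\delta_n(\Lambda_n) \to 0$.
For $\lambda_n \le \Lambda_n$, Strassen's theorem provides couplings with
$\sqrt{\lambda_n}\,\|\sqrt n\,\by_n - f_{\lambda_n}\|_{C^0} \to 0$ in probability.
Since $\sqrt{\lambda_nn} = x_n^{1/4}n$, the result follows from Theorem \ref{theo:gff}.
\end{proof}

\section{Larger weights}
\label{sect:larger}

At the center of the square, the energy density of $f_\infty$ is $2|\nabla g|^2$.
The usual six-vertex height is $i + j - 2C_{i,j}$. In the regime of Corollary \ref{cor:gff},
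its limit field near the center therefore has the logarithmic singularity
of a standard free field with variance multiplied by $2/c$.
This agrees, as $c \to 0$, with the multiplier $1/\arcsin(c/2)$ found in the full plane \cite{OAI}.
It suggests that the restriction $\lambda_n \le \Lambda_n$ is unnecessary, which we have not proved.

\begin{conj}
If $x_n \to 0$ and $n^2x_n \to \infty$, then $x_n^{1/4}\,n\,(\bx_n - E[\bx_n])$ converges
in distribution to $f_\infty$ against smooth test functions with compact support in $\cD$.
\end{conj}

\end{document}
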